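# The Cost of Non-Monotonicity in the Epistemic Analysis of Finite Strategic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Zvesper showed that common knowledge of a monotonic notion of rationality is captured by iterated elimination of strategies, and that this fails for weak dominance. We determine the size of this failure. We use their knowledge models, in which a player evaluates his strategy against the product of the sets of strategies he considers possible for his opponents. Consider games with $n\ge2$ players and $m\ge3$ strategies each. For monotonic notions, $O(nm)$ orders of mutual knowledge of rationality exclude every strategy that common knowledge excludes. For weak dominance, pure or mixed, the worst case is $\Theta(m^n)$ orders, with absolute constants. Moreover, justifying one strategy can require a model in which a constant fraction of all joint strategies is played. For games given by ordered decision diagrams, with at most three strategies per player, compatibility with common knowledge of rationality is decidable in polynomial time for pure strict dominance and is EXPTIME-complete for weak dominance.

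## 1 Introduction

### 1.1 Contributions

Apt and Zvesper [1] compare two ways of using an optimality property $\phi$. One is to assume that $\phi$-rationality is common knowledge. The other is to eliminate non-optimal strategies repeatedly, with outcome $T_\phi^\infty$. Their Theorem 1 shows that for monotonic $\phi$ the two agree. Their Theorem 2 gives a condition on a single joint strategy under which they disagree, and it applies to weak dominance.

This leaves room for improvement on both sides. Common knowledge of weak-dominance rationality might be captured by some other simple rule for eliminating strategies. Also, each disagreement with $T_\phi^\infty$ might have a small witness. We rule out both possibilities.

The *depth* of a game is the order of mutual knowledge of rationality needed to exclude all strategies that common knowledge excludes. Its *width* is the number of joint strategies that a model may need in order to justify one of the remaining strategies. For $n$ players with $m$ strategies each, both are at most $m^n$ for every property, and at most $n(m-1)+1$ for monotonic properties. The main result, proved in Section 3, is the following.

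> For weak dominance, pure or mixed, the largest depth and the largest width are both $\Theta(m^n)$, uniformly in $n\ge2$ and $m\ge3$.

So, up to a constant factor, weak dominance is as demanding as any optimality property can be. The assumption $m\ge3$ is needed, since for $m=2$ the linear bound holds.

In Section 4 we consider succinctly given games with at most three strategies per player. For weak dominance it is EXPTIME-complete to decide whether common knowledge of rationality confines the players to $T_\phi^\infty$. When it does not, every model showing this may need exponentially many states.

Section 5 identifies the assumptions responsible. The lower bounds persist if the players know their own strategies, and if they maximize expected payoff under independent beliefs that have full support on their information sets. The exponential depth disappears if beliefs may be false. For pure weak dominance it also disappears if the players know their own strategies and take account of correlations between their opponents.

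### 1.2 Connections

The closest earlier work concerns the deletion of joint strategies introduced by Stalnaker [11]. Bonanno and Tsakas [2] and Hillas and Samet [8] relate this procedure and its pure-strategy version to common knowledge of weak-dominance rationality, and [2] isolates the role of the truth axiom. Our operator $\Phi$ adapts their idea to the models of [1]. These results are characterizations. We know of no earlier lower bound on depth that is superlinear in the total number of strategies.

The complexity of iterated elimination itself is studied in, among others, [5] and [10]. Halpern and Moses [7] proved that satisfiability in the logic of common knowledge is EXPTIME-complete. There the formula is the input, whereas here the epistemic assumption is fixed and only the game varies.

Our constructions use the standard modular Gray code. One of them uses a long chordless cycle in a product of complete graphs. Such cycles go back to the snake-in-the-box codes of Kautz [9], and Evdokimov [6] showed that snakes can fill a constant fraction of the binary cube. We prove the facts about them that we need.

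## 2 Preliminaries

### 2.1 Games and Boxes

All games are finite. A game $H$ has $n\ge2$ players, strategy sets $H_i$ and payoff functions $p_i$ on the set $J:=H_1\times\dots\times H_n$ of **joint strategies**. The subscript $-i$ means that coordinate $i$ is omitted. A **box** is a product of sets of strategies, and $\langle Z\rangle$ is the least box containing $Z\subseteq J$. Two tuples are **adjacent** if they differ in exactly one coordinate, and distance means Hamming distance.

An **optimality property** $\phi_i(s_i,R)$ relates a strategy $s_i\in H_i$ to a box $R\subseteq J_{-i}$. It is **monotonic** if it is preserved when $R$ grows. We write $\phi=(\phi_1,\dots,\phi_n)$.

A strategy **weakly dominates** $s_i$ on $R$ if it earns at least as much everywhere on $R$ and more somewhere on $R$. The property $wd_i(s_i,R)$ says that no strategy in $H_i$ does so, and $mwd_i(s_i,R)$ says that no mixed strategy does so. Thus $mwd_i$ implies $wd_i$. The monotonic property $sd_i(s_i,R)$ says that no strategy in $H_i$ earns more everywhere on $R$.

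The operator $T_\phi$ maps a **restriction** $(G_1,\dots,G_n)$, where $G_i\subseteq H_i$, to the restriction with components $\{s_i\in G_i\mid\phi_i(s_i,G_{-i})\}$. Iterating it from $H$ yields $T_\phi^\infty$.

### 2.2 Knowledge Models

A **knowledge model** consists of a set $\Omega$ of states, a map $\bar s:\Omega\to J$, and a partition of $\Omega$ for each player. The cell of player $i$ containing $\omega$ is $P_i(\omega)$. Following [1], player $i$ is **$\phi_i$-rational** in $\omega$ if

$$\phi_i\big(\bar s_i(\omega),\ \langle\bar s(P_i(\omega))\rangle_{-i}\big)$$

holds. The set of states in which all players are rational is $\mathbf{RAT}(\phi)$. For $E\subseteq\Omega$ put

$$KE:=\{\omega\mid P_i(\omega)\subseteq E\text{ for all }i\},\qquad K^0E:=E,\qquad K^{k+1}E:=KK^kE,\qquad K^*E:=\bigcap_kK^kE.$$

A strategy is **$k$-compatible** if it is played in a state of $K^k\mathbf{RAT}(\phi)$ in some knowledge model. A model **justifies** a strategy if the strategy is played in a state of $K^*\mathbf{RAT}(\phi)$. A strategy is **compatible** if some model justifies it.

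- The **depth** of $H$ for $\phi$ is the least $k$ such that every $k$-compatible strategy is compatible.
- The **width** of $H$ for $\phi$ is the least $w$ such that every compatible strategy is justified by a model with $|\bar s(\Omega)|\le w$.

A lower bound on width is also a lower bound on the number of states.

### 2.3 An Operator on Sets of Joint Strategies

For $Z\subseteq J$, let $\Phi(Z)$ consist of those $z\in Z$ for which every player $i$ has a set $C$ with

$$z\in C\subseteq Z\quad\text{and}\quad\phi_i(y_i,\langle C\rangle_{-i})\ \text{ for all }y\in C.\tag{1}$$

Put $Z_0:=J$ and $Z_{k+1}:=\Phi(Z_k)$. This decreasing sequence reaches a fixpoint $Z_\infty$ within $|J|$ steps.

**Lemma 1.**

(i) In every knowledge model, $\bar s(K^k\mathbf{RAT}(\phi))\subseteq Z_k$.

(ii) If $Y=\Phi(Y)\neq\emptyset$, then some finite knowledge model has $\bar s(\Omega)=Y$ and $\mathbf{RAT}(\phi)=\Omega$.

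Hence the compatible strategies are exactly those occurring in $Z_\infty$.

**Proof.** (i) We use induction on $k$. If $\omega\in K^{k+1}\mathbf{RAT}(\phi)$, then $P_i(\omega)\subseteq K^k\mathbf{RAT}(\phi)\subseteq\mathbf{RAT}(\phi)$. So $C=\bar s(P_i(\omega))$ satisfies (1) for $\bar s(\omega)$ and $Z_k$.

(ii) For each $y\in Y$ and each $i$, choose a set $C_i(y)$ satisfying (1) for $y$ and $Y$. Let $\Omega:=Y\times Y$ and $\bar s(z,y):=z$. For player $i$, label the state $(z,y)$ by $y$ if $z\in C_i(y)$ and by $z$ otherwise, and partition the states by their labels. The cell labelled $y$ has image $C_i(y)$, so player $i$ is rational throughout it. $\Box$

### 2.4 Test Systems

All our examples are built in the same way. A **test system** consists of

- a non-empty finite set $M_i$ of **main strategies** for each player, with product $M$;
- a set $\Lambda\subseteq M$ of **legal** joint strategies;
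- a set of at least two players, called **monitors**;
- for each monitor $i$, a finite list of **tests**, each a pair $(W,L)$ of disjoint subsets of $M_{-i}$.

Fix $m\ge\max_i|M_i|$. In the associated game, a player who is not a monitor has only his main strategies and always earns $0$. A monitor $i$ has in addition one strategy called the **guard** and one strategy for each of his tests. His payoffs against $s_{-i}$ are as follows.

| Strategy | Payoff |
|---|---|
| main strategy $a$ | $0$ if $(a,s_{-i})\in\Lambda$, and $-m$ otherwise |
| guard | $0$ |
| test $(W,L)$ | $1$ on $W$, $-m$ on $L$, and $0$ elsewhere |

A box $R$ **passes** the test $(W,L)$ if it misses $W$ or meets $L$. An **$i$-block** is a non-empty set $C$ such that $\langle C\rangle\subseteq\Lambda$ and $\langle C\rangle_{-i}$ passes all tests of monitor $i$. A set $Z\subseteq\Lambda$ is **closed** if, for every monitor $i$, it is a union of $i$-blocks.

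**Lemma 2.** Suppose that a model justifies, for $wd$ or $mwd$, a main strategy of a monitor. Then $\bar s(\Omega)$ includes a closed set in which this strategy occurs.

**Proof.** It suffices to treat $wd$. Suppose that a monitor $i$ rationally plays a main strategy $a$ in a state $\omega$, and let $R:=\langle\bar s(P_i(\omega))\rangle_{-i}$. Then

$$\{a\}\times R\subseteq\Lambda,\tag{2}$$

since otherwise the guard weakly dominates $a$ on $R$. As $\omega\in P_i(\omega)$, the joint strategy $\bar s(\omega)$ is legal. Further, $a$ earns $0$ on $R$, so a test that $R$ did not pass would weakly dominate $a$.

Let $Z$ be the set of legal joint strategies played in $K^*\mathbf{RAT}(wd)$. By the above, the justified strategy occurs in $Z$. Take $\omega\in K^*\mathbf{RAT}(wd)$ with $\bar s(\omega)\in Z$, a monitor $i$, and $C:=\bar s(P_i(\omega))$. We have $P_i(\omega)\subseteq K^*\mathbf{RAT}(wd)$. By (2), a second monitor plays main strategies throughout $P_i(\omega)$. He is rational there, so $C\subseteq Z$. Now (2) applies to $i$ in every state of $P_i(\omega)$, which gives $\langle C\rangle\subseteq\Lambda$. Thus $C$ is an $i$-block and $Z$ is closed. $\Box$

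An $i$-block is **straight** if its elements agree outside one coordinate $j\ne i$. Such a block is itself a box. A **plan** on $Z\subseteq\Lambda$ assigns to each $z\in Z$ and each monitor $i$ a straight $i$-block $C_i(z)$ containing $z$. We write $z\to y$ if $y\in C_i(z)$ for some $i$.

**Lemma 3.** Fix a plan on $Z$, and suppose that everything reachable from $z$ in at most $k$ steps of $\to$ lies in $Z$. Then $z$ is played in a state of $K^k\mathbf{RAT}(mwd)$ in some model. If the assumption holds for all $k$, then $z$ is played in a state of $K^*\mathbf{RAT}(mwd)$.

**Proof.** Put $C_i(y):=\{y\}$ wherever $C_i(y)$ is undefined. The states are the finite sequences $(y^0,i_1,y^1,\dots,i_r,y^r)$, $r\ge0$, such that

$$y^0=z,\qquad y^t\in C_{i_t}(y^{t-1})\setminus\{y^{t-1}\},\qquad i_t\neq i_{t+1}.$$

In such a state $y^r$ is played. A cell of player $i$ consists of a state $\sigma$ with $r=0$ or $i_r\ne i$, together with its one-step extensions with index $i$. These cells partition the states, and $\bar s$ maps the cell of $\sigma$ bijectively onto $C_i(\bar s(\sigma))$.

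Consider a state with $r\le k$. The cell of a monitor $i$ at this state is mapped onto a straight $i$-block, which has at most $m$ elements. Under the uniform distribution on the cell his strategy earns $0$, and no main strategy or guard earns more. A test earns at most $0$, because the block either misses $W$ or meets $L$. So he plays a best response to a belief with full support, and hence is $mwd_i$-rational. The other players are trivially rational.

A move within a cell changes $r$ by at most one. So the state $(z)$ is as required. $\Box$

A **chain of length $\ell$** consists of a test system, a plan on $\Lambda$, distinct $z^0,\dots,z^\ell\in\Lambda$, and a strategy $s^*$ played by a monitor in $z^0$, such that

(a) every closed set in which $s^*$ occurs contains $z^0,\dots,z^\ell$;

(b) every $\to$-path from $z^0$ to $z^\ell$ has at least $\ell$ steps.

**Lemma 4.** Given a chain of length $\ell\ge2$, the associated game has width at least $\ell+1$. If $z^\ell$ is deleted from $\Lambda$, the associated game has depth at least $\ell-1$. Both claims hold for $wd$ and for $mwd$.

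**Proof.** In the first game $s^*$ is compatible by Lemma 3. By Lemma 2 and (a), all of $z^0,\dots,z^\ell$ are played in every model that justifies it.

Now delete $z^\ell$. A closed set of the new system is closed in the old one and omits $z^\ell$. So $s^*$ is no longer compatible. By (b), the blocks assigned to the points within $\ell-2$ steps of $z^0$ omit $z^\ell$. Being straight, they remain blocks. By Lemma 3, $s^*$ is $(\ell-2)$-compatible. $\Box$

### 2.5 A Coloured Gray Code

**Lemma 5.** Let $m\ge3$ and $N\ge1$. There is a cycle through all points of $\mathbb Z_m^N$, with consecutive points adjacent, whose edges can be coloured with $9m$ colours so that distinct edges of the same colour are at distance at least $2$.

**Proof.** For $0\le t<m^N$ write $t=\sum_{j=1}^Nd_jm^{j-1}$ in base $m$, put $d_{N+1}:=0$, and define $u^t_j:=d_j-d_{j+1}\bmod m$. This lists every point once, and the coordinates of $u^t$ sum to $d_1$. The step from $u^t$ to $u^{t+1}$ adds $1$ to coordinate $j$, where $j$ is least with $d_j\ne m-1$. Call $j$ the *direction* of this edge and $u^t$ its *source*. The last point, $(0,\dots,0,m-1)$, is adjacent to the first. Give this closing edge a colour of its own.

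We use the following observation. If two distinct edges have direction $j$, and their sources have the same $j$th coordinate and the same sum, then the sources differ in at least two other coordinates.

*Direction $1$.* Properly colour the edges of the cycle $\mathbb Z_m$ with three colours. Colour the edge with source $u$ by the sum of $u$ together with the colour of $\{u_1,u_1+1\}$. Take two edges of the same colour. If their sources have the same first coordinate, the observation applies. Otherwise the edges use disjoint sets of first coordinates, and their remaining coordinates have different sums. Again their distance is at least $2$.

*Directions $j\ge2$.* Here the source has sum $-1$, and both ends have their first non-zero coordinate in position $j-1$. An edge of larger direction has $0$ in this position. If it is within distance $1$ of the given edge, it therefore contains one of the two points obtained by setting that coordinate of an end to $0$. There are at most four such edges.

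Treating the directions in decreasing order, we can thus assign numbers $1,\dots,5$ so that edges of different directions within distance $1$ get different numbers. Colour an edge of direction $j$ by its number and the $j$th coordinate of its source. The observation covers edges of equal direction.

We have used at most $1+3m+5m\le9m$ colours. $\Box$

## 3 Two Theorems

We begin with the upper bounds, which are simple consequences of Lemma 1.

**Theorem 1.** Suppose that each of the $n$ players has at most $m$ strategies.

(i) For every $\phi$, the depth and the width are at most $m^n$.

(ii) Both are at most $n(m-1)+1$ if each $\phi_i$ is monotonic, or if $m=2$ and $\phi$ is $wd$ or $mwd$.

**Proof.** (i) This follows from Lemma 1 and $|J|\le m^n$.

(ii) We claim that

$$Y\subseteq\Phi(Z)\text{ and }\langle Y\rangle=\langle Z\rangle\quad\text{imply}\quad\Phi(Y)=Y.\tag{3}$$

For $z\in Y$, the strategy $z_i$ is optimal on a sub-box of $\langle Y\rangle_{-i}$ containing $z_{-i}$. In the monotonic case we can therefore take $C=Y$ in (1).

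For $m=2$, the properties $wd$ and $mwd$ coincide. If no strategy of $i$ is weakly dominated on $\langle Y\rangle_{-i}$, again take $C=Y$. Otherwise one of his strategies weakly dominates the other there. Then $z_i$ is a best response to $z_{-i}$, since otherwise it would be dominated on every sub-box containing $z_{-i}$. So we can take $C=\{z\}$. This proves (3).

A decreasing sequence of boxes has at most $n(m-1)+1$ strict steps. So $\langle Z_{k+1}\rangle=\langle Z_k\rangle$ for some $k\le n(m-1)+1$, and (3) gives $Z_{k+1}=Z_\infty$. Every $k$-compatible strategy occurs in $Z_k$, hence in $Z_\infty$. This bounds the depth.

For the width, choose $Y\subseteq Z_\infty$ with $\langle Y\rangle=\langle Z_\infty\rangle$ and $|Y|\le n(m-1)+1$, and apply (3) and Lemma 1(ii). $\Box$

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $m\ge3$, among the $n$-player games with $m$ strategies per player and payoffs in $\{-m,0,1\}$, there is one of depth at least $\lfloor cm^n\rfloor$ and one of width at least $\lfloor cm^n\rfloor$. The same games serve for $wd$ and for $mwd$.

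**Proof.** By Lemma 4 it suffices to construct long chains whose games have at most $m$ strategies per player. We can then reach exactly $m$ by adding main strategies that occur in no legal joint strategy. We give three constructions.

**Case 1: two players and large $m$.** The chain will be a staircase winding around a torus.

Let $q:=\lfloor(m-8)/6\rfloor\ge2$, $A:=\mathbb Z_{2q}$, $B:=\mathbb Z_{2q+2}$ and $A^+:=A\cup\{s^*\}$. We regard $s^*$ as odd, put $s^*+1:=0$, and write $\equiv$ for equality of parities. Both players are monitors. The main strategies of player 1, called rows, are the elements of $A^+$ and symbols $v_b$ for $b\in B$. Those of player 2, called columns, are the elements of $B$ and symbols $w_a$ for $a\in A^+$.

The legal pairs are those in $A\times B$, the pairs $(s^*,-1)$ and $(s^*,0)$, and

$$(a,w_a),\quad(v_b,b),\quad(v_b,w_a)\qquad(a\in A^+,\ b\in B).$$

The tests of player 1 are

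- $\big(\{b\},\ \{b+1\}\cup\{w_a\mid a\in A^+,\ a\not\equiv b\}\big)$ for each $b\in B$;
- $\big(B,\ \{w_a\mid a\in A^+\}\big)$;
- $\big(\{w_{s^*}\},\ \{-1\}\cup\{w_a\mid a\in A\}\big)$.

The tests of player 2 are

- $\big(\{a\},\ \{a+1\}\cup\{v_b\mid b\equiv a\}\big)$ for each $a\in A^+$;
- $\big(A^+,\ \{v_b\mid b\in B\}\big)$.

Each player has at most $6q+8\le m$ strategies. Put

$$z^0:=(s^*,0),\qquad z^{2r+1}:=(r,r),\qquad z^{2r+2}:=(r,r+1)\qquad(0\le r<2q(q+1)).$$

Since $\operatorname{lcm}(2q,2q+2)=2q(q+1)$, the points $z^1,\dots,z^\ell$, where $\ell=4q(q+1)$, list $A\times B$ without repetition.

*Condition (a).* Let $C$ be a 1-block containing $(a,b)\in A\times B$ with $a\equiv b$. The only $w$-column that is legal with $a$ is $w_a$. So the tests force the columns $w_a$ and $b+1$ to occur in $C$. The only row that is legal with all of $b$, $b+1$ and $w_a$ is $a$. Hence $(a,b+1)\in C$. In the same way, a 2-block containing $(a,b)\in A^+\times B$ with $a\not\equiv b$ contains $(a+1,b)$.

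If $s^*$ occurs in a 1-block, then its columns are among $-1$, $0$ and $w_{s^*}$. By the tests each of these forces the next, cyclically. The only row that is legal with all three is $s^*$, so the block contains $z^0$. This proves (a).

*Condition (b).* Player 1 uses the following blocks:

- at $(a,b)\in A\times B$, the set $\{(a,b),(a,w_a)\}$, with $(a,b+1)$ added if $a\equiv b$;
- at $(a,w_a)$ with $a\in A$, the singleton;
- in row $s^*$ or $v_b$, all legal pairs of that row.

Player 2 uses the following blocks:

- at a legal $(a,b)\in A^+\times B$, the set $\{(a,b),(v_b,b)\}$, with $(a+1,b)$ added if $a\not\equiv b$;
- at $(v_b,b)$, the singleton;
- in column $w_a$, all legal pairs of that column.

Each of these sets is legal and passes its player's tests, so they form a plan. Give $z^t$ level $t$ and all other legal pairs level $0$. A step of $\to$ raises the level by at most one, which proves (b).

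**Case 2: bounded $m$ and large $n$.** Suppose that $N:=n-9m-3\ge1$. There are three monitors, with one main strategy each, and we omit their coordinates. There are $9m$ players with strategies $0$ and $1$, one for each colour of Lemma 5. The remaining players choose a point of $\mathbb Z_m^N$.

Write $e_\chi$ for the unit vector of colour $\chi$. Traverse the cycle of Lemma 5. For an edge $(u,u')$ of colour $\chi$, followed by an edge of colour $\chi'$, list the points

$$(e_\chi,u),\qquad(e_\chi,u'),\qquad(e_\chi+e_{\chi'},u').$$

This gives a cycle of distinct points $z^0,\dots,z^\ell$ with $\ell=3m^N-1$. Let $\Lambda$ consist of these points.

The cycle has no chords. Indeed, two adjacent points with the same $u$ are consecutive. If $(e_\chi,u)$ and $(e_\chi,v)$ are adjacent, then $\{u,v\}$ is an edge of colour $\chi$, by Lemma 5, so they are consecutive too. If $(e_\chi+e_{\chi'},u)$ and $(e_\chi+e_{\chi'},v)$ were adjacent, the edge $\{u,v\}$ would have two colours. A box with more than two points contains a triangle or a 4-cycle. Hence every non-empty legal box is a point or an edge of our cycle.

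Number the monitors $0,1,2$ and give monitor $r$ the single test

$$\big(\{z^t\mid t\equiv r\bmod3\},\ \{z^t\mid t\equiv r+1\bmod3\}\big).$$

For $t\equiv r\bmod 3$, the only $r$-block containing $z^t$ is $\{z^t,z^{t+1}\}$, with indices read cyclically. So $\Lambda$ is the only non-empty closed set. These blocks, with singletons elsewhere, form a plan satisfying (b). We obtain a chain of length $3m^{n-9m-3}-1$, in which $s^*$ is the main strategy of any monitor.

**Case 3: $n\ge3$ and large $m$.** Players 1, 2 and 3 are the monitors. They run a counter through $\Theta(m^3)$ values between any two moves of the other players, who follow the Gray code.

*The path.* List $U:=\mathbb Z_m^{n-3}$ in the order of Lemma 5. If $n=3$, it has a single point. Let $\lambda(u)$ be the parity of the position of $u$. If $u$ is not last, let $u'$ be its successor, and write the colour of the edge $(u,u')$ as a pair $(\chi_1,\chi_2)$ of digits in base $\lceil3\sqrt m\rceil$. Put

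$$\alpha(u):=(\lambda(u),\chi_1),\qquad\gamma(u):=(\lambda(u),\chi_2).$$

Let $\beta,\beta',\gamma',s^*$ be further symbols, and let $q:=2\lfloor m/20\rfloor\ge2$.

We list *stations* $(a,b,c,u)$, where $a,b,c$ are strategies of players $1,2,3$. For each $u$ in turn, first list, for $t=t_0+qt_1+q^2t_2=0,\dots,q^3-1$ written in base $q$, the station with

$$a=t_0,\qquad b=(t_1,\,[t_0=q-1],\,t\bmod2),\qquad c=(t_2,\,[t_0=t_1=q-1],\,t\bmod2).$$

Square brackets denote truth values, which serve as carry flags. Then, if $u$ is not last, list

$$(\alpha(u),\beta,\gamma(u),u),\qquad(\alpha(u),\beta',\gamma',u').$$

In the very first station replace $a$ by $s^*$. Call the strategies occurring in the stations *ordinary*.

Denote the stations by $(a_r,b_r,c_r,u_r)$, $0\le r\le\rho$, and put $v_r:=(a_r,u_r)$. The stations are distinct, and $v_r$ is adjacent to $v_{r+1}$. We shall use two further facts.

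**(P)** Each of $v_r$, $b_r$ and $c_r$ determines the parity of $r$.

This holds because $q$ is even. For the two stations containing $\alpha(u)$, compare the parity stored in $\alpha(u)$ with $\lambda(u_r)$.

**(D)** $v_{r+1}$ is a function of $(v_r,c_r)$, $b_{r+1}$ is a function of $(v_{r+1},b_r)$, and $c_{r+1}$ is a function of $(b_{r+1},c_r,u_{r+1})$.

During a count, each of $t_1$ and $t_2$ advances exactly when its own flag is set. The new flag of $b$ is read from the new $a$, and that of $c$ from the new $b$. The count ends exactly when $c_r$ begins with $(q-1,1)$. The remaining transitions are recognized from the special symbols and (P).

The chain has length $\ell:=3\rho\ge q^3m^{n-3}$ and consists of the points

$$z^{3r}:=(v_r,b_r,c_r),\qquad z^{3r+1}:=(v_{r+1},b_r,c_r),\qquad z^{3r+2}:=(v_{r+1},b_{r+1},c_r).$$

They are distinct, since (P) separates the three kinds and, by (D), a point of the second or third kind determines the next station. The steps leaving the three kinds of points are *owned* by players 2, 3 and 1, respectively. No step changes the strategy of its owner.

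*Witnesses.* Number the ordinary strategies of each player by distinct residues modulo $m$. The count below shows that this is possible for large $m$. Give each monitor further main strategies $w_{e,d}$, for $e\in\{1,2\}$ and $0\le d<\lceil\sqrt m\rceil$.

Consider a step from $z^t$ that changes a coordinate $j\le3$. Write the checksum $\sum_{k\ne j}z^t_k\bmod m$ as two digits $(d_1,d_2)$ in base $\lceil\sqrt m\rceil$. The two *witnesses* of the step are obtained from $z^t$ by putting $w_{1,d_1}$ or $w_{2,d_2}$ in coordinate $j$. Steps that change $u$ have no witnesses. Let $\Lambda$ consist of the chain and all witnesses.

*Tests.* For $j\le3$, the owner $i$ of the steps that change coordinate $j$ has the following tests.

- For each ordinary strategy $x$ of player $j$, a test in which $W$ consists of the $z^t_{-i}$ such that step $t$ changes coordinate $j$ to $x$, and $L$ is given by $s_j=x$.
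- For each $e\in\{1,2\}$, a test in which $W$ consists of the $z^t_{-i}$ such that step $t$ changes coordinate $j$, and $L$ is given by "$s_j=w_{e,d}$ for some $d$".

Player 2 has one more test for each parity $\lambda$. Its set $W$ consists of the $z^t_{-2}$ such that step $t$ changes a point $u$ with $\lambda(u)=\lambda$. Its set $L$ is given by $\lambda(u)\ne\lambda$.

Each monitor has at most $4q+O(\sqrt m)$ main strategies and at most $4q+O(\sqrt m)$ tests. Since $8q\le4m/5$, he has at most $m$ strategies once $m$ exceeds an absolute constant.

*Condition (a).* The strategy $s^*$ occurs only in $z^0$. So it suffices to show that if $i$ owns step $t$, then every $i$-block $C$ containing $z^t$ contains $z^{t+1}$.

Suppose first that the step changes a coordinate $j\le3$. By the tests, the $j$th factor of $\langle C\rangle$ contains $z^{t+1}_j$, some $w_{1,d_1}$ and some $w_{2,d_2}$. Since $\langle C\rangle$ is legal, all points of $\langle C\rangle_{-j}$ consist of ordinary strategies and have checksum $(d_1,d_2)$. Changing one coordinate changes the checksum, so this box is a single point. Hence $z^{t+1}\in C$.

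Suppose next that the step goes from $(\alpha,\beta,\gamma,u)$ to $(\alpha,\beta,\gamma,u')$, where $\alpha=\alpha(u)$ and $\gamma=\gamma(u)$. Every legal point containing $\beta$ or a value of $\gamma(\cdot)$ has, for some non-last $x\in U$, one of the forms

$$\text{(I)}\ \ (\alpha(x),\beta,y_3,x),\qquad\qquad\text{(II)}\ \ (\alpha(x),y_2,\gamma(x),x').$$

In form (I), if $y_3$ is a value of $\gamma(\cdot)$, then it is $\gamma(x)$. The stored parities agree with the parity of the last component in form (I), and disagree with it in form (II).

Let $D$ be the projection of $\langle C\rangle$ on $U$. Since $\{(\alpha,\beta,\gamma)\}\times D$ is legal, $D$ consists of ends of edges with the same colour as $(u,u')$. A box is connected under adjacency, so Lemma 5 gives $D\subseteq\{u,u'\}$. The parity test gives equality.

Now let $y_1,y_2,y_3$ belong to the first three factors of $\langle C\rangle$. The point $(\alpha,y_2,\gamma,u)$ must have form (I), so $y_2=\beta$. The points $(y_1,\beta,\gamma,u')$ and $(\alpha,\beta,y_3,u')$ must have form (II) with $x=u$, so $y_1=\alpha$ and $y_3=\gamma$. Thus $C=\{z^t,z^{t+1}\}$.

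*Condition (b).* At $z^t$, assign to the owner of step $t$ the set consisting of $z^t$, $z^{t+1}$ and the witnesses of the step. In all other cases assign singletons. This assignment satisfies (b), so we only need to check that its sets pass the tests.

By (P), the parities of $(v,b,c)$ along the chain have the patterns

$$(p,p,p),\qquad(\bar p,p,p),\qquad(\bar p,\bar p,p),$$

where $\bar p=1-p$. The witnesses have the patterns $(-,p,p)$, $(\bar p,-,p)$ and $(\bar p,\bar p,-)$. So, among the legal points,

- player 2 sees equal parities of $v$ and $c$ only at the points $z^{3r}$;
- player 3 sees different parities of $v$ and $b$ only at the points $z^{3r+1}$;
- player 1 sees different parities of $b$ and $c$ only at the points $z^{3r+2}$.

Moreover, the last station shares its pair $(c,u)$ with no other station. Consequently, if $y$ is legal and $y_{-i}$ belongs to the set $W$ of a test of $i$, then a step owned by $i$ starts at $y$. By (D), $y_{-i}$ determines the change made by this step. So the corresponding set $L$ is met by the end of the step or by one of its witnesses, as required.

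**Conclusion.** Fix $m_0\ge20$ such that Case 3 applies for all $m\ge m_0$. For such $m$, Cases 1 and 3 give chains of length $\Omega(m^n)$ with an absolute constant. For $3\le m<m_0$ and $n\ge9m_0+4$, so does Case 2. Only finitely many pairs $(n,m)$ remain, and we choose $c$ small enough that $\lfloor cm^n\rfloor=0$ for them. $\Box$

## 4 An Application to Complexity

An **ordered decision diagram** is a layered deterministic automaton that reads the strategies of players $1,\dots,n$ in this order and outputs an integer. In this section each payoff function is given by such a diagram.

Whether one pure strategy dominates another on a box can be decided by reachability in the product of two diagrams. So $T_{sd}^\infty$ and $T_{wd}^\infty$ are computable in polynomial time. By Theorem 1 of [1], the strategies of a finite game that are compatible for $sd$ are exactly those in $T_{sd}^\infty$. Hence compatibility for $sd$ is decidable in polynomial time.

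For weak dominance we ask about compatibility and about the inclusion studied in [1]:

$$\text{every strategy played in a state of }K^*\mathbf{RAT}(\phi)\text{ belongs to }T_\phi^\infty.\tag{4}$$

**Theorem 3.** Let $\phi$ be $wd$ or $mwd$. Consider games with at most three strategies per player, given by ordered decision diagrams.

(i) Deciding whether a given strategy is compatible is EXPTIME-complete.

(ii) Deciding whether (4) holds in all knowledge models is EXPTIME-complete.

(iii) For each $N\ge1$ there is such a game with $O(N)$ players for which (4) fails in some knowledge model, but holds in all those with fewer than $2^N$ states.

**Proof.** *Upper bound.* A set $C$ as in (1) exists iff, for some box $R\subseteq J_{-i}$, the set

$$C_R:=\{y\in Z\mid y_{-i}\in R\text{ and }\phi_i(y_i,R)\}$$

contains $z$ and satisfies $\langle C_R\rangle_{-i}=R$. There are $2^{O(n)}$ boxes and joint strategies, and mixed dominance is decided by linear programming. So $Z_\infty$ and $T_\phi^\infty$ can be computed in exponential time. By Lemma 1, both problems are in EXPTIME.

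*Programs.* A *program* has Boolean variables $x_1,\dots,x_N$ and finitely many lines. Each line has one of the forms

- $x_j:=v$ and go to $l'$, where $v\in\{0,1\}$;
- if $x_j$ then $l'$ else $l''$;
- both $l'$ and $l''$;
- either $l'$ or $l''$;
- fail.

By inserting assignments to a dummy variable we may assume that the graph of lines has no cycles of length one or two. A *configuration* is a line together with values of the variables. A set of configurations is *invariant* if it has no member at a fail line, contains at least one successor of each member at an either line, and contains all successors of its other members.

The existence of a non-empty invariant set is EXPTIME-hard. To see this, recall that every language in EXPTIME is accepted by an alternating polynomial-space machine [4]. We may assume that it has a binary tape, branches in at most two ways, and halts on all branches from its initial configuration.

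Given an input, store the tape in the variables, and the state and head position in the line. The program begins at a line *start* and first writes the initial tape. Rejection leads to fail, and acceptance leads to *start*. Each simulated step is preceded by a line that goes both to *start* and to that step.

Every non-empty invariant set then contains a configuration at *start*, and hence the initial configuration of the machine. Induction on the finite computation tree shows that the machine accepts. Conversely, the configurations simulating an accepting subtree, together with the runs of the initialization from all tape contents, form an invariant set.

*From programs to test systems.* We use one binary player for each line and two for each variable. The values $0$ and $1$ are written $00$ and $11$. Each monitor has one main strategy, and we omit the monitors' coordinates. With $e_l$ the unit vector of line $l$, the legal points are

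1. $(e_l,x)$, where $l$ is not a fail line;
2. $(e_l+e_{l'},x)$, where $l'$ is a successor of $l$;
3. $(e_l,x)$ with the pair for $x_j$ replaced by $10$, where $l$ assigns to $x_j$.

No legal box varies in two coordinates. Varying two line bits produces three different numbers of active lines. Varying a line bit and a variable bit produces a point with a pair $10$ or $01$ that does not have exactly one active line. Varying two variable bits produces a pair $01$ or two pairs $10$.

We execute the program by the following *rules*, each of which changes one bit.

- For a line $l$ assigning $v$ to $x_j$ there are two rules, applicable when only $l$ is active. One changes the pair for $x_j$ from the code of $1-v$ to $10$. The other changes it from $10$ to the code of $v$.
- For a line $l$ that is not an either line and each successor $l'$, a rule turns on bit $l'$ at the points $(e_l,x)$ of the first kind. For an assignment it applies only if $x_j=v$, and for a conditional only if $x_j$ selects $l'$.
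- For an either line $l$, a single rule turns on one of the two successor bits at the points $(e_l,x)$.
- For each line $l$ and successor $l'$, a rule turns off bit $l$ at the points $(e_l+e_{l'},x)$.

Each rule gets its own monitor with a single test. Its set $W$ consists of the legal points where the rule applies. Its set $L$ consists of the points of $M_{-i}$ where the bit to be changed has its new value. For an either line, $L$ consists of the points where at least one successor bit is on. Both sets are non-empty.

Every player has at most three strategies, and the number of players is linear in the number of lines and variables. The payoffs have diagrams of polynomial size. These read the line bits before the variable bits, and remember at most two active lines and a bounded number of further bits.

Legal boxes have at most two points. So a block containing a point $z\in W$ consists of $z$ and a legal result of applying the rule to $z$. Each such pair is a straight block, as is each legal singleton outside $W$. Hence a subset of $\Lambda$ is closed iff it contains a result of each rule applicable to each of its points. In that case it carries a plan whose blocks stay inside it.

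The points of the first kind in a non-empty closed set form a non-empty invariant set. Conversely, an invariant set becomes closed when we add the intermediate points of the transitions between its members. By Lemmas 2 and 3, the main strategy of any given monitor is compatible iff the program has a non-empty invariant set. This proves (i).

*The outcome of $T_\phi$.* In the first round the main strategy of each monitor is removed, since his guard weakly dominates it. A mixture that dominates the guard or the test puts no weight on the main strategy, as one sees when another monitor plays his guard. The test is better than the guard on $W$ and worse on $L$, so both survive.

After this round all remaining payoffs are $0$, and no deviation earns more. So $T_\phi^\infty$ consists of all strategies except the main strategies of the monitors. Therefore (4) holds in all models iff there is no non-empty invariant set. As EXPTIME is closed under complement, (ii) follows.

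For (iii), take a program with $O(N)$ lines that forever increments an $N$-bit counter modulo $2^N$. It has a non-empty invariant set, and every such set has at least $2^N$ elements. The claim follows from Lemmas 2 and 3. $\Box$

Part (iii) shows that the one-state obstruction in Theorem 2 of [1] cannot be completed by a list of small obstructions. Part (i) limits the extensions of their Theorem 1.

**Corollary 1.** Let $\phi$ be $wd$ or $mwd$. Consider an operator on restrictions that only removes strategies and is computable in polynomial time from the diagrams and the restriction. For some game its outcome differs from the set of compatible strategies.

**Proof.** The outcome is reached within $\sum_i|H_i|$ rounds, so it is computable in polynomial time. Now use Theorem 3(i) and $\mathrm P\ne\mathrm{EXPTIME}$. $\Box$

## 5 Consequences for Other Epistemic Frameworks

The models of [1] do not require a player to know his own strategy, and they carry no probabilities. Neither feature matters for our lower bounds.

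Call a knowledge model **Bayesian** if each player's strategy is constant on his cells, and each cell carries a probability distribution that is positive on all its states and makes the opponents' strategies independent. In such a model, rationality means maximizing expected payoff.

**Corollary 2.** Theorem 2, the hardness claims of Theorem 3(i) and (ii), and Theorem 3(iii) remain true if we admit only models in which the players know their own strategies. They also remain true for Bayesian models with expected payoff maximization, with $T_{wd}^\infty$ or $T_{mwd}^\infty$ in (4).

**Proof.** The support of an independent belief is a box, and a best response to the belief is not weakly dominated on this box. So Lemma 2 applies in both settings. The models constructed in Lemma 3, with uniform distributions on the cells, belong to both settings: on each cell the player's own strategy is constant and at most one opponent's strategy varies. The lower bounds refer to models only through these two lemmas. $\Box$

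Two other assumptions do matter. The first is the truth axiom, $\omega\in P_i(\omega)$. A **belief model** requires only that $P_i(\omega)\ne\emptyset$ and that $\omega'\in P_i(\omega)$ implies $P_i(\omega')=P_i(\omega)$. One then writes $B$ for $K$. The following note uses the idea behind Börgers' notion of dominance [3]; see also [2].

**Note 1.** Let $\phi$ be arbitrary, let each player have at most $m$ strategies, and put $k:=n(m-1)$. A strategy played in $\bigcap_{j=0}^kB^j\mathbf{RAT}(\phi)$ in some belief model is also played in a belief model with $\mathbf{RAT}(\phi)=\Omega$.

**Proof.** Let $G^0:=J$. Obtain the box $G^{t+1}$ from $G^t$ by keeping those $s_i$ that are optimal on some non-empty sub-box of $G^t_{-i}$. By induction, the joint strategies played in $\bigcap_{j=0}^tB^j\mathbf{RAT}(\phi)$ lie in $G^{t+1}$. So $G:=G^{k+1}$ is non-empty, and the sequence is constant from there on. For each $s_i\in G_i$ choose a non-empty box $R_i(s_i)\subseteq G_{-i}$ on which $s_i$ is optimal. Take $\Omega:=G$, $\bar s(z):=z$ and $P_i(z):=\{z_i\}\times R_i(z_i)$. $\Box$

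The second assumption is the use of boxes, which is the qualitative counterpart of independence. In the approach of [2, 8, 11], dominance is judged on the exact set of opponents' joint strategies that a player considers possible.

**Note 2.** Suppose that the players know their own strategies and that pure weak dominance is judged on $\bar s(P_i(\omega))_{-i}$ itself. With at most $m$ strategies per player, the depth is at most $nm(m-1)$. For two players the largest depth is $\Theta(m^2)$.

**Proof.** Modify (1) by requiring coordinate $i$ to be constant on $C$ and by replacing $\langle C\rangle_{-i}$ with $C_{-i}$. Lemma 1 holds with the same proof. Put $D_k(i,a):=\{z_{-i}\mid z\in Z_k,\ z_i=a\}$.

If $Z_{k+1}\ne Z_k$, then for some $i$ and $a$, some strategy $b$ weakly dominates $a$ on $D_k(i,a)$. The two strategies earn the same on every subset of $D_k(i,a)$ on which $a$ is undominated. So they earn the same on $D_{k+1}(i,a)$ and on all later such sets. Each triple $(i,a,b)$ therefore occurs in at most one round, which gives the upper bound.

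For two players every subset of $J_{-i}$ is a box, so the lower bound follows from Corollary 2. $\Box$

## References

[1] K. R. Apt and J. A. Zvesper. The role of monotonicity in the epistemic analysis of strategic games. arXiv:1010.5595, 2010.

[2] G. Bonanno and E. Tsakas. Common belief of weak-dominance rationality in strategic-form games: a qualitative analysis. *Games and Economic Behavior*, 112:231–241, 2018.

[3] T. Börgers. Pure strategy dominance. *Econometrica*, 61:423–430, 1993.

[4] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28:114–133, 1981.

[5] V. Conitzer and T. Sandholm. Complexity of (iterated) dominance. In *Proceedings of the 6th ACM Conference on Electronic Commerce*, 2005.

[6] A. A. Evdokimov. Maximal length of a chain in a unit $n$-dimensional cube (in Russian). *Matematicheskie Zametki*, 6:309–319, 1969.

[7] J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence*, 54:319–379, 1992.

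[8] J. Hillas and D. Samet. Dominance rationality: a unified approach. *Games and Economic Behavior*, 119:189–196, 2020.

[9] W. H. Kautz. Unit-distance error-checking codes. *IRE Transactions on Electronic Computers*, EC-7:179–180, 1958.

[10] A. Pauly. The computational complexity of iterated elimination of dominated strategies. *Theory of Computing Systems*, 59:52–75, 2016.

[11] R. Stalnaker. On the evaluation of solution concepts. *Theory and Decision*, 37:49–73, 1994.
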